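# Control Without Sensors for Tethered Axisymmetric Aerial Robots: Almost Global Tracking on a Bar, Local Hovering on a Cable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sensors a tethered aerial robot needs, and show that the answer can be none. We consider an axisymmetric vehicle in three dimensions, with known parameters and linear drag, tethered by a massless link attached on its thrust axis. Suppose that the link is a bar, that thrust and torque are unconstrained in sign and size, and that the drag is positive. Suppose also that the attachment point is offset from the center of mass by a nonzero distance smaller than the link length. Then every bounded feasible motion, after a modification on an arbitrarily small fraction of the time, is generated by a bounded open-loop input under which it is exponentially stable and attracts almost every initial state, up to a rotation about the vertical. The modification changes the direction of the bar arbitrarily little. Offset and drag may be arbitrarily small, but if either is absent no open-loop input attracts a set of positive measure. For a cable, we give an explicit range of offsets in which constant inputs with large positive thrust produce a locally exponentially stable hover, again up to azimuth, at any elevation above the horizon.

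## I. Introduction

A tether gives an aerial robot power, a data link, and a way to push or pull on its surroundings. It also constrains the motion, and this constraint can replace some of the sensors that free flight requires.

State-feedback controllers for tethered multirotors are given in [2] for the plane and in [3] for three dimensions. Lupashin and D'Andrea [4] stabilized such a vehicle with inertial sensors under a quasi-static assumption. Tognon and Franchi [1], whose paper is our starting point, set minimal sensing as an objective. They showed that an accelerometer and a gyroscope suffice to track time-varying planar trajectories. They also allowed the link to be a bar, assigned the link force independently of the elevation, and studied an offset of the attachment point as a source of error. Recent work on localization combines inertial and tether measurements [5].

Here we remove the remaining sensors. For an axisymmetric vehicle in three dimensions with an axial attachment point, we prove the following.

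1. *Tracking needs no measurement* if the link is a bar, the inputs are unconstrained, the drag is positive, and the offset is nonzero and shorter than the link. One input, fixed in advance, makes almost every initial state converge to the same motion, up to azimuth. This motion equals any prescribed bounded feasible one outside short bursts, and its link direction stays close to the prescribed one throughout (Theorem 1).
2. *Offset and drag are both necessary*, and "almost every" cannot be improved to "every" (Theorem 2).
3. *Constant inputs suffice for locally stable hovering on a taut cable*, up to azimuth, if the offset lies in an explicit range and the thrust is large (Theorem 3).

The mechanism operates on the singular set of [1], where the thrust is parallel to the link. There the thrust changes only the link force and does not affect the motion. It does affect neighboring motions and, through the offset, their attitude. The spin of the vehicle can be used in the same way. These two inputs rearrange the other solutions while leaving the reference alone. They cannot compress volume in the state space, which is the role of the drag.

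Open-loop stabilization has a long history. It includes vibrational control [6], [7], where the need for a negative trace is classical, and sensorless manipulation [8]. Linear stability of a tethered rotorcraft was analyzed in [9], and passive attitude stability of a free flyer in [10]. We know of no earlier almost global open-loop tracking result for an aerial robot.

Several of our tools come from elsewhere. We use Lie saturation [11] (see [12] for a recent small-time version) on a matrix equation of the kind that arises in Brockett's stabilization problem [13]. We also use symmetric products [14]. Combining local contraction with the ability to bring two points together is an idea from synchronization in random dynamical systems [15].

Sec. II gives the model and the results. Sec. III treats the steering of one state, and Sec. IV the steering of other states by the same input. Sec. V constructs the sensorless controller. Sec. VI treats the cable, and Sec. VII concludes.

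## II. Dynamic Model and Control Problem

A massless link of length $l$ and direction $q\in S^2$ joins the origin to the vehicle through two unrestricted ball joints. Contact with the ground is ignored. The vehicle has mass $m$, inertia $\mathbf J=\operatorname{diag}(J,J,J_3)$, attitude $R\in SO(3)$, body angular velocity $\omega$, and thrust axis $b=Re_3$. Its center of mass is
$$p=lq+hb,\qquad |h|<l,$$
where $h$ is the *offset*. The input is $u=(f,\tau)\in\mathbb R\times\mathbb R^3$, the thrust and the body torque. With $e_3$ pointing up and $f_L$ denoting the link force,
$$m\ddot p=fb-f_Lq-mge_3-c_1\dot p,\tag{1}$$
$$\mathbf J\dot\omega+\omega\times\mathbf J\omega=\tau+hf_L\,e_3\times R^Tq-\operatorname{diag}(c_2,c_2,c_3)\,\omega.\tag{2}$$
The $c_i\ge0$ are drag coefficients. For a bar $f_L$ may have either sign. For a taut cable $f_L>0$.

We write the state as $(x,\sigma)$. Here $x=(q,R,\dot q,\dot b)$ lies in a nine-dimensional manifold $\mathcal X$, and $\sigma=J_3\omega_3$ is the *spin*. Rotations about the vertical map solutions to solutions with the same input, so no open-loop input can select the azimuth. The quotient of $\mathcal X$ by these rotations is the eight-dimensional manifold $\bar{\mathcal X}$ of the vectors
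$$\bar x=(R^Tq,\;R^Te_3,\;R^T\dot q,\;R^T\dot b).$$
The *error* of a solution with respect to a reference $(x^*,\sigma^*)$ is
$$e=|\bar x-\bar x^*|+|\sigma-\sigma^*|.$$

**Problem.** Find an input that depends on time only and makes $e(t)\to0$ for an unknown initial state, with a reference that follows a desired motion.

**Theorem 1 (Tracking on a bar).** *Let the link be a bar, and let $0<|h|<l$ and $c_1,c_2,c_3>0$. Let $(x^d,\sigma^d)$ be a bounded solution on $[0,\infty)$ with bounded input $u^d$, and let $0<\varepsilon<1$. There are a bounded input $u(t)$ and a corresponding solution $(x^*,\sigma^*)$ with the following properties.*

*(i) $(x^*,\sigma^*,u)=(x^d,\sigma^d,u^d)$ outside the intervals $[k-\varepsilon,k]$, $k=1,2,\dots$. Moreover $|q^*(t)-q^d(t)|<\varepsilon$ for all $t$.*

*(ii) There are $r_0,C,\lambda>0$ such that every solution with input $u$ and $e(t_0)\le r_0$ satisfies $e(t)\le C\exp(-\lambda(t-t_0))\,e(t_0)$ for $t\ge t_0$.*

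*(iii) For Lebesgue-almost every initial state, $e(t)\to0$ exponentially, and the solution converges to a copy of the reference rotated by a constant angle about the vertical.*

**Theorem 2 (Necessity).** *Fix any locally bounded input and any reference solution.*

*(a) If $h=0$, or if $c_1=c_2=0$, the initial states for which $e(t)\to0$ form a null set.*

*(b) If property (ii) holds, some solution does not satisfy $e(t)\to0$.*

**Theorem 3 (Hovering on a cable).** *Let $c_1,c_2,c_3>0$, $-l<h<0$, and*
$$|h|\,(l-|h|)<\min\Big\{\frac{c_2}{c_1},\ \frac{c_1J^2}{c_2m^2}\Big\}.\tag{3}$$
*Let $q\cdot e_3>0$. For every sufficiently large $f_L>0$ there is a constant input with $f>0$ under which the system has an equilibrium with link direction $q$ and tension $f_L$ that satisfies (ii).*

## III. Controllability

In Secs. III and IV we assume the hypotheses of Theorem 1.

### A. The Spin as an Input

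Let $\Pi_q$ and $\Pi_b$ be the projections orthogonal to $q$ and $b$. Put $W=m\ddot p+c_1\dot p+mge_3$ and $T=\tau\times e_3$. Eliminating $f_L$ from (1)–(2) gives
$$\Pi_qW=f\,\Pi_qb,\qquad \Pi_b(hW+J\ddot b+c_2\dot b)=RT+\sigma\,b\times\dot b,\tag{4}$$
$$\dot\sigma=\tau_3-(c_3/J_3)\sigma.\tag{5}$$
Until Sec. V we discard (5) and regard (4), together with $\omega_3=\sigma/J_3$, as a system on $\mathcal X$ with input $(f,T,\sigma)$. This system is analytic and control-affine.

Equations (4) are Lagrange's equations on $S^2\times S^2$ for the kinetic energy $\mathcal E=\frac12(m|\dot p|^2+J|\dot b|^2)$. Let $c_0=\min\{c_1/m,\,c_2/J\}$. The gyroscopic term does no work, so
$$\dot{\mathcal E}\le-c_0\mathcal E+\text{const}\cdot(1+f^2+|T|^2).\tag{6}$$
In particular, solutions exist for all positive times.

Give $\mathcal X$ the product of the Liouville measure of $(q,b,\dot q,\dot b)$ and the uniform measure on the rotations of $R$ about $b$. The conservative part of the dynamics preserves this measure. So do $f$ and $T$, which translate the velocities. So does $\sigma$, which rotates $R$ about $b$ and acts on the four velocities by a skew map. The drag has divergence at most $-4c_0$. The measure and the divergence pass to the quotient.

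We fix a Riemannian metric on $\bar{\mathcal X}$ with this volume. For every input, the differential $P$ of the flow on $\bar{\mathcal X}$ over a time $t$, called the *reduced Jacobian*, then satisfies
$$|\det P|\le\exp(-4c_0t).\tag{7}$$

We use three standard results on analytic control-affine systems with unconstrained inputs [11], [16].

- **Orbit theorem (Nagano).** The state space is partitioned into connected invariant immersed submanifolds, the orbits. Their tangent spaces are the values of the Lie algebra generated by the drift and the input fields.
- **Krener's theorem.** From every point there is a piecewise constant input, with values in a fixed bounded set and of arbitrarily short duration, whose endpoint is a submersion into the orbit as a function of the durations of the pieces.
- **Recurrence theorem (Lobry, Bonnard).** Suppose that the state space is connected, the Lie algebra has full rank everywhere, and the drift is complete with a dense set of recurrent points. Then any point can be steered to any other by a piecewise constant input.

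Let $F$ be the drift, $Y$ the input field of $f$, and $Y_\xi$ the input field of $T=\xi$. A *force field* is a vector field that changes only the velocities and depends only on the configuration. For two force fields, the symmetric product $\langle Y':Y''\rangle=[Y',[F,Y'']]$ is again a force field. In coordinates,
$$\langle Y':Y''\rangle=\partial_{Y'}Y''+\partial_{Y''}Y'+(\text{a term bilinear in }Y',Y''),\tag{8}$$
where $\partial_{Y'}$ differentiates along the configuration velocity $Y'$. Gravity and drag do not contribute to it.

### B. Aligned Motions

Let $\dot\theta=\sigma/J_3$, with $\theta=0$ at the start of the motion considered. Let $Q$ be $R$ rotated by $-\theta$ about $b$, so that $Q$ has no angular velocity about $b$. We have $Q=R$ whenever $\theta\in2\pi\mathbb Z$.

Identify the first two components of a vector, denoted by $\perp$, with a complex number. Near $q=b$ put
$$y=(Q^Tq)_\perp,\quad \gamma=Q^Te_3,\quad v=(Q^T(\dot q-\dot b))_\perp,\quad w=(Q^T\dot b)_\perp,$$
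and express $T$ in the frame $Q$. This frame has angular velocity $e_3\times w$, so
$$\dot y=v+O(|y|^2),\qquad\dot\gamma_\perp=-\gamma_3w,\qquad\dot\gamma_3=\gamma_\perp\cdot w.\tag{9}$$
We have $f_L=f\,q\cdot b-q\cdot W$, and at $y=0$ the term $q\cdot W$ depends only on the state. The transverse components of (1)–(2) are therefore
$$\begin{aligned}J\dot w&=T+i\sigma w+hfy-c_2w+\rho_1,\\ l\dot v+(l+h)\dot w&=-\tfrac fm\,y-g\gamma_\perp-\tfrac{c_1}m\big(lv+(l+h)w\big)+\rho_2.\end{aligned}\tag{10}$$
The remainders $\rho_1,\rho_2$ vanish at $y=0$, and their $y$-derivatives there do not depend on the input. Solving for the accelerations gives
$$\begin{pmatrix}\dot v\\ \dot w\end{pmatrix}=f\alpha y+\beta\,(T+i\sigma w)-D\begin{pmatrix}v\\ w\end{pmatrix}-\begin{pmatrix}g/l\\0\end{pmatrix}\gamma_\perp+\rho.\tag{11}$$
Here $\rho$ is a remainder of the same kind, $D$ is a constant real matrix with trace $c_1/m+c_2/J$, and
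$$\alpha=\Big(-\frac{J+mh(l+h)}{mlJ},\ \frac hJ\Big)^T,\qquad\beta=\Big(-\frac{l+h}{lJ},\ \frac1J\Big)^T.$$
We will use
$$\alpha_2,\ \beta_1,\ \beta_2\neq0,\qquad \alpha_2\beta_1-\alpha_1\beta_2=\frac1{mlJ}\ne0.\tag{12}$$

Near $q=-b$ the same formulas hold with $(q,l)$ replaced by $(-q,-l)$. The resulting vectors $\alpha^-,\beta^-$ satisfy
$$\alpha_1^--\alpha_1=\frac{2(J+mh^2)}{mlJ}\ne0,\qquad\beta_1^-=\frac{h-l}{lJ}\neq0.\tag{13}$$

Let $\mathcal A=\{q=b,\ \dot q=\dot b\}=\{y=v=0\}$ be the set of *aligned* states. A motion that starts in $\mathcal A$ stays there exactly when
$$\beta_1(T+i\sigma w)=D_{12}w+(g/l)\gamma_\perp.\tag{14}$$
We call such a motion a *fall*. In the frame $Q$, a fall does not depend on $f(t)$ or $\sigma(t)$. Once these two functions are chosen, (14) evaluated along the fall gives $T$ as a function of time. Thus $f$ and $\sigma$ remain free to act on other solutions.

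### C. Steering One State

For an open spherical cap $I$, let $\mathcal X_I=\{x:q\in I\}$. A *maneuver* from $x_0$ to $x_1$ is a piecewise smooth input that steers $x_0$ to $x_1$ inside $\mathcal X_I$, and at which the differential of the endpoint with respect to the input is onto. The last property holds as soon as it holds on a subinterval.

**Lemma 1.** *For all $x_0,x_1\in\mathcal X_I$ and $\delta>0$ there is a maneuver of duration $\delta$ from $x_0$ to $x_1$.*

*Proof.* Write $x\to x'$ if $x'\in\mathcal X_I$ is a limit of states reached from $x$ inside $\mathcal X_I$ in times tending to zero. This relation is transitive, and it is closed in $x'$.

Suppose $n=q\times b\ne0$, and put $\chi=\dot p\cdot n$. By (4), the input fields of $f$ and $T$ span the three-dimensional space of velocities with $\chi=0$. Short pulses add any element of this space to the velocity. By (1), for every input,
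$$\dot\chi=\dot p\cdot\dot n-g\,e_3\cdot n-(c_1/m)\chi.$$
Let $V_\pm$ be the rigid rotation of $(q,b)$ with angular velocity $p\pm n$. It has $\chi=0$ and $\dot p\cdot\dot n=\mp|p\times n|^2\ne0$. Add $jV_\pm$ to the velocity and wait for a time $s/j^2$. As $j\to\infty$, the configuration moves by $O(1/j)$, and the change of $\chi$ tends to $\mp s|p\times n|^2$. A final pulse sets the other three velocity components. Hence $x\to x'$ for every $x'$ with the same configuration.

Large velocities make the system follow geodesics of the kinetic metric. Broken geodesics join any two points of the connected open set $\{q\in I,\ b\ne\pm q\}$. A pulse of $\sigma$ at rest rotates $R$ about $b$. So $x\to x'$ for all states of $\mathcal X_I$ with $q\ne\pm b$. A torque takes the system out of $\{q=\pm b\}$ at once, because $\beta_1,\beta_1^-\neq0$. The sign of the drag played no role, so the same statements hold in reversed time.

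Choose an equilibrium $x_e\in\mathcal X_I$ with $q,b,e_3$ coplanar, $q\ne\pm b$, and $p$ not vertical. Near it, with nearby inputs, the plane of $q$ and $b$ is spanned by $p$ and $W$. Within this plane the triangle $p=lq+hb$ determines $q$ and $b$ smoothly. Conversely, any curve $p(t)$ that is $C^4$-close to the constant one, together with any nearby lift $R(t)$ of the resulting $b(t)$, is a solution. Its input is read from (1) and (4).

By interpolating the jets of $p$ and the angle of $R$ about $b$, we can thus join any two states near $x_e$ in a given time, with an input that depends smoothly on them. This also gives a smooth right inverse of the endpoint map at the equilibrium input.

Now steer $x_0$ close to $x_e$, and then exactly to $x_e$. Do the same backward from $x_1$, and spend the remaining time at $x_e$. ∎

**Lemma 2.** *Fix a maneuver of duration $\delta$ from $x_0$ to $x_1$, and numbers $\eta,\Sigma>0$. There are a neighborhood of $(x_0,x_1)$ and a constant $U$ with the following property. Every pair in the neighborhood is joined in time $\delta$ by an input that is $\eta$-close to the maneuver in $L^1$, has $C^1$ norm at most $U$, and has any prescribed values $\sigma(0),\sigma(\delta)\in[-\Sigma,\Sigma]$.*

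*Proof.* The endpoint is a $C^1$ function of the initial state and of the input in $L^1$. Choose nine smooth variations, supported in $(0,\delta)$, on whose span its differential is onto. Approximate the maneuver in $L^1$ by a smooth input supported in $(0,\delta)$. Add two narrow bumps of fixed shape to $\sigma$ to obtain the end values. The implicit function theorem corrects the endpoint with a small combination of the nine variations. ∎

## IV. Steering Other States With the Same Input

### A. Neighboring States

The next lemma says that, apart from its determinant, the reduced Jacobian of a maneuver can be chosen freely.

**Lemma 3.** *Let $x_0,x_1\in\mathcal X_I$ and $\delta>0$. There is a maneuver of duration $\delta$ from $x_0$ to $x_1$, with reduced Jacobian $P_0$, such that every $P_0X$ with $\det X=1$ is a limit of reduced Jacobians of such maneuvers.*

*Proof.* Choose a short fall in $\mathcal X_I$ along which $\gamma_3$, $\gamma_\perp$ and $w$ do not vanish. By Lemma 1, join $x_0$ to its start and its end to $x_1$. Let $P_0$ correspond to $f=\sigma=0$ during the fall. It suffices to approximate every matrix of $SL_8(\mathbb R)$ by transition matrices over arbitrarily short initial parts of the fall, using inputs with $\int\sigma\,dt=0$.

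*The variational equation.* Use the coordinates $(\delta y,z,\delta v,\delta w)\in\mathbb C^4$, where $z=-\delta\gamma_\perp/\gamma_3$. View real $8\times8$ matrices as $4\times4$ arrays of real-linear maps of $\mathbb C$, with matrix units $E_{ij}$. By (9) and (11),
$$\dot X=(A(t)+fN+\sigma G)X,\qquad N=\alpha_1E_{31}+\alpha_2E_{41},\qquad G=i(\beta_1E_{34}+\beta_2E_{44}),$$
where
$$A=\begin{pmatrix}0&0&1&0\\0&A_{22}&0&1\\ *&g\gamma_3/l&-D_{11}&-D_{12}\\ *&0&-D_{21}&-D_{22}\end{pmatrix},\qquad A_{22}z=\frac{(\gamma_\perp\cdot z)\,w-\dot\gamma_3z}{\gamma_3}.$$
The block $A_{22}$ is a real scalar plus a map of real rank one. It is therefore not complex-linear.

*Available matrices.* Call a continuous matrix function $B(t)$ *available* if, for every $t$ before the end of the fall, $B(t)$ is a limit of transition matrices over intervals $[t,t+\eta]$ with $\eta\to0$ and $\int\sigma\,dt=0$. Products of available functions are available, by concatenation and continuity. So are continuous pointwise limits.

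Let $\mathfrak e$ be the set of continuous $E(t)$ for which $\exp(sE)$ is available for all real $s$. By the Trotter and commutator formulas, $\mathfrak e$ is a real Lie algebra. It is closed under multiplication by continuous real functions. It also has three further properties.

(a) $N\in\mathfrak e$. Indeed, a pulse of $f$ produces $\exp(sN)$.

(b) $[G,\mathfrak e]\subset\mathfrak e$. Two opposite pulses of $\sigma$ conjugate an available function by $\exp(sG)$, and we differentiate in $s$.

(c) If $E=E_{ij}\in\mathfrak e$, $i\ne j$, and the block $A_{ji}$ is a real constant $a$, then $[A,E]\in\mathfrak e$.

To prove (c), note that $E^2=0$ and $EAE=aE$. Hence
$$\exp(-\mu E)\,A\,\exp(\mu E)=A+\mu[A,E]-\mu^2aE.$$
Apply in turn $\exp(\mu E)$, the free evolution for a time $\eta$, $\exp(-\mu E)$, and $\exp(\eta\mu^2aE)$. The product is $\mathrm{Id}+\eta(A+\mu[A,E])+O(\eta^2)$. Repeat this for a total time $s/|\mu|$ and let $\eta\to0$. We obtain the transition matrix of $A+\mu[A,E]$ over that time. As $\mu\to\pm\infty$ it tends to $\exp(\pm s[A(t),E])$. This proves (c).

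*Computation of $\mathfrak e$.* We have
$$[G,[G,N]]=-\alpha_2\beta_2(\beta_1E_{31}+\beta_2E_{41}).$$
By (a), (b) and (12), $E_{31},E_{41}\in\mathfrak e$. This step uses $h\neq0$.

Apply (c) to these two matrices. Modulo their span, we obtain $H=E_{11}-E_{33}$ and $E_{21}-E_{43}$. Since $[H,E_{21}-E_{43}]=-E_{21}-E_{43}$, both $E_{21}$ and $E_{43}$ lie in $\mathfrak e$. Next,
$$[G,H]=i\beta_1E_{34},\qquad[G,iE_{34}]=\beta_2E_{34},$$
so $\mathbb CE_{34}\subset\mathfrak e$.

It follows that $\mathfrak e$ contains $H+4[E_{34},E_{43}]=\operatorname{diag}(1,0,3,-4)$. The twelve differences of distinct diagonal entries are nonzero and pairwise different. Taking polynomials in the bracket with this matrix, we see that each off-diagonal block of an element of $\mathfrak e$ belongs to $\mathfrak e$.

The $(1,4)$ block of $[A,E_{34}]$ is $1$, and the $(4,2)$ block of $[A,E_{43}]$ is $-g\gamma_3/l\ne0$. By (c), $E_{14},E_{42}\in\mathfrak e$. Together with $E_{21},E_{34},E_{43}$, these generate all $E_{ij}$ with $i\ne j$.

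Consequently the set of block functions $B$ with $BE_{ij}\in\mathfrak e$ is the same for all $i\ne j$. It is an algebra, because $[BE_{12},B'E_{23}]=BB'E_{13}$. It contains $\mathbb C$. It also contains $A_{22}$, since the $(1,2)$ block of $[A,E_{12}]$ is $-A_{22}$. At each time, $\mathbb C+\mathbb CA_{22}$ consists of all real-linear maps of $\mathbb C$.

Thus the values of $\mathfrak e$ at the start of the fall include all off-diagonal blocks, and these generate $\mathfrak{sl}_8(\mathbb R)$. Every element of $SL_8(\mathbb R)$ is a finite product of exponentials, which completes the proof. ∎

### B. Distant States

Let $\psi\in[0,\pi]$ be the angle between $q$ and $b$. The *fast system* is (4) in the frame $Q$, without gravity, drag and $T$. Its inputs are $f$ and $\sigma$. Its state consists of $(q,Q,\dot q,\dot b)$ and $\theta\in\mathbb R/2\pi\mathbb Z$.

**Lemma 4.** *There is a finite set $\Psi\subset[0,\pi]$ such that any two states of the fast system with $\psi\notin\Psi$ are joined by a piecewise constant input. It can be chosen so that the endpoint is a submersion as a function of the durations of the pieces.*

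*Proof.* Let $Z$ be the drift of the fast system and $\Gamma$ the input field of $\sigma$. Put $Y'=[Y,\Gamma]$ and $Y''=[Y',\Gamma]$. Both are force fields. By (8) and (11), up to $O(|y|^2)$,
$$Y=\alpha y,\quad Y'=i\alpha_2\beta y,\quad Y''=-\alpha_2\beta_2\beta y,\quad\langle Y:Y'\rangle=i\alpha_2(\beta_1\alpha+\alpha_1\beta)y.$$
By (12), these four vectors are linearly independent over $\mathbb R$ for small $y\neq0$. They are analytic fields on $S^2\times S^2$, invariant under simultaneous rotations. Their determinant is therefore an analytic periodic function of $\psi$. It vanishes in $[0,\pi]$ only on a finite set $\Psi$, which contains $0$ and $\pi$.

For $\psi\notin\Psi$ the four fields span all velocity directions. Their brackets with $Z$ project to fields that span all motions of $(q,Q)$ without rotation about $b$. Brackets of these give the rotation about $b$, and $\Gamma$ gives the direction $\theta$. So the Lie algebra has full rank there.

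The set $\mathcal W$ of states of full rank is open and is a union of orbits. Being invariant under $Z$, it also contains all states with $0<\psi<\pi$ and $\dot\psi\ne0$. Its complement thus lies in a closed finite union of submanifolds of codimension two, and $\mathcal W$ is connected.

The flow of $Z$ preserves volume and the compact sublevel sets of $\mathcal E$. By Poincaré's theorem its recurrent points are dense. The recurrence theorem gives controllability on $\mathcal W$. Starting with an input given by Krener's theorem yields the submersion property. ∎

We must also move a second state out of $\{\psi\in\Psi\}$ while aligning the first.

**Lemma 5.** *Let $x_0\in\mathcal X_I$ and $x_0'\in\mathcal X$, with $\bar x_0'\ne\bar x_0$. There is an arbitrarily short input that steers $x_0$ to $\mathcal A$ inside $\mathcal X_I$ and steers $x_0'$ to a state with $\psi\notin\Psi$.*

*Proof.* Suppose that no input shorter than some $\delta>0$ does so. Consider the system of pairs $(x^*,x)$ driven by one input, and its orbit $\mathcal O$ through $(x_0,x_0')$. By Lemma 1 and the orbit theorem, the Lie algebra of a single copy has full rank. Hence the projection $(x^*,x)\mapsto x^*$ is a submersion on $\mathcal O$.

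Apply Krener's theorem and then Lemma 1. We obtain an open subset of $\mathcal O$ that contains a pair with $x^*\in\mathcal A$, and whose points are all reached in time less than $\delta$ with $x^*$ staying in $\mathcal X_I$. Let $\mathcal M$ be a connected component of the submanifold $\{x^*\in\mathcal A\}$ of this open set. By assumption, $\psi(x)$ equals a constant $\psi_1\in\Psi$ on $\mathcal M$.

We use the following fact repeatedly. An element of the Lie algebra whose $x^*$-component is tangent to $\mathcal A$ is tangent to $\mathcal M$. Any identity that holds on $\mathcal M$ may be differentiated along it. One such field is $F_{\mathcal A}$, given by $f=\sigma=0$ and the torque (14) of $x^*$.

*Case $0<\psi_1<\pi$.* Differentiating along $F_{\mathcal A}$ gives $\dot\psi=0$ on $\mathcal M$. The fields $Y$ and $\langle Y:Y\rangle$ vanish on $\mathcal A$. Differentiating along them gives
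$$d\psi(Y)=d\psi(\langle Y:Y\rangle)=0\quad\text{at }\psi_1.$$

We compute these quantities among the configurations in a fixed plane. They form a totally geodesic submanifold, being the fixed set of a reflection. Let $\varphi$ and $\varphi+\psi$ be the angles of $q$ and $b$ in the plane, and put $\Delta=ml^2(J+mh^2\sin^2\psi)$. In the kinetic metric, $Y=l\sin\psi\,\operatorname{grad}\varphi$, and
$$|\operatorname{grad}\varphi|^2=\frac{J+mh^2}{\Delta},\qquad d\psi(\operatorname{grad}\varphi)=-\frac{J+mh^2+mlh\cos\psi}{\Delta}.$$
So $d\psi(Y)=0$ forces $\cos\psi_1\ne0$, and hence $\Delta'(\psi_1)\ne0$. At such a point
$$\langle Y:Y\rangle=2\nabla_YY=l^2\sin^2\psi\,\operatorname{grad}|\operatorname{grad}\varphi|^2$$
is a nonzero multiple of $\operatorname{grad}\psi$. This is a contradiction.

In the two remaining cases $y(x)=0$ on $\mathcal M$, in the appropriate chart. Differentiating along $F_{\mathcal A}$ gives $v(x)=0$. Define
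$$U_\xi=mlJ\,\big(\langle Y:Y_\xi\rangle-\alpha_1Y_\xi\big).$$
At $q=b$ we have $Y_\xi=\beta\xi$ and, by (8), $\langle Y:Y_\xi\rangle=\alpha\beta_1\xi$. By (12), $U_\xi$ has $(v,w)$-components $(0,\xi)$ there. It is therefore tangent to $\mathcal A$.

*Case $\psi_1=\pi$.* At $x$, the $v$-component of $U_\xi$ is $mlJ(\alpha_1^--\alpha_1)\beta_1^-\xi$. It must vanish for all $\xi$, which contradicts (13).

*Case $\psi_1=0$.* Both states are aligned, and the same torque keeps them aligned. By (14),
$$D_{12}(w-w^*)+(g/l)(\gamma_\perp-\gamma^*_\perp)=0\quad\text{on }\mathcal M.\tag{15}$$
The components of $U_\xi$ depend only on $y$. By (9) and (11), the bracket $[U_\xi,F]$ acts on $\mathcal A$ as follows. It keeps $y=0$, it rotates $R$ with body angular velocity $e_3\times\xi$, and it has the constant $(v,w)$-component $-D(0,\xi)^T$.

Since $\beta_1\ne0$, a constant combination of fields $Y_{\xi'}$ and $U_{\xi''}$ cancels this last component. We obtain an element $K_\xi$ of the Lie algebra that is tangent to $\mathcal A$ and satisfies there
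$$K_\xi w=0,\qquad K_\xi\gamma_\perp=-\gamma_3\xi,\qquad K_\xi\gamma_3=\gamma_\perp\cdot\xi.$$
Differentiating (15) along $K_\xi$ gives $\gamma_3=\gamma_3^*$. Differentiating again gives $\gamma_\perp=\gamma_\perp^*$. Differentiating this along $F_{\mathcal A}$ gives $\gamma_3(w-w^*)=0$, and a further derivative along $K_\xi$ gives $(\gamma_\perp\cdot\xi)(w-w^*)=0$ for all $\xi$. As $|\gamma|=1$, we conclude that $w=w^*$.

Thus $\bar x=\bar x^*$ on $\mathcal M$. This is impossible, because the flows on $\bar{\mathcal X}$ are injective and $\bar x_0'\ne\bar x_0$. ∎

**Lemma 6.** *Let $x_0,x_1\in\mathcal X_I$, $x_0'\in\mathcal X$, and $\delta,r>0$. There is a maneuver of duration $\delta$ from $x_0$ to $x_1$ that takes $\bar x_0'$ to a point at distance less than $r$ from $\bar x_1$.*

*Proof.* If $\bar x_0'=\bar x_0$, use Lemma 1. Otherwise, Lemma 5 leads at some time $t_a<\delta/2$ to a pair $(x_a,x')$ with $x_a\in\mathcal A$ and $\psi(x')\notin\Psi$. Continue with a short fall of $x_a$ with $f=\sigma=0$. Then use a maneuver that reaches $x_1$ at time $\delta$.

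Under this continuation, every state near $x_a$, started at any time slightly after $t_a$, ends at distance less than $r$ from $\bar x_1$. Choose such a state $x''$ with $\psi(x'')\notin\Psi$. It remains to steer $x'$ to $x''$ during an arbitrarily short initial part of the fall, ending with $\theta\in2\pi\mathbb Z$.

Use the time $s=(t-t_a)/\eta$ and the inputs $f=\eta^{-2}\tilde f(s)$ and $\sigma=\eta^{-1}\tilde\sigma(s)$. Take $T$ from (14) along the fall, so that $T=O(1/\eta)$. In the time $s$, the equations of the second state depend smoothly on $\eta$ and reduce to the fast system at $\eta=0$. The rescaled initial and target states tend to the rest states with the configurations of $x'$ and $x''$.

Lemma 4 joins these rest states, with $\theta=0$ modulo $2\pi$ at both ends. By the submersion property and the implicit function theorem, the durations can be adjusted to reach the target exactly for every small $\eta>0$. This takes a time $O(\eta)$. ∎

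## V. Sensorless Control

### A. Proof of Theorem 1

Choose $0<\delta<\varepsilon$ such that $q^d$ moves by less than $\varepsilon/4$ on every interval of length $\delta$. Outside the windows $[k-\delta,k]$ we use $u^d$.

In each window we use a *burst*. This is a $C^1$ input $(f,T,\sigma^*)$ that steers $x^d(k-\delta)$ to $x^d(k)$, keeps $|q-q^d(k-\delta)|<\varepsilon/2$, and has $\sigma^*=\sigma^d$ at both ends. We recover $\tau_3$ from (5). Any choice of bursts gives (i), and a uniform $C^1$ bound on them gives a bounded $u$.

By (5), every other solution satisfies
$$\sigma(t)-\sigma^*(t)=(\sigma(0)-\sigma^*(0))\exp(-c_3t/J_3).\tag{16}$$
It is thus a solution of (4) with an exponentially decaying perturbation of the input.

*Holding bursts.* Let $B_k$ be the reduced Jacobian along $x^d$ over $[k-1,k-\delta]$. The triples $(x^d(k-\delta),x^d(k),B_k)$ have compact closure, and the linear maps in this closure are invertible.

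Take a triple $(x_0,x_1,B)$ in the closure, and apply Lemma 3 with the cap $|q-q(x_0)|<\varepsilon/2$. Choose $X$ so that $P_0XB$ is a multiple of an isometry. By (7), the factor is at most $\exp(-c_0/2)$. Hence some maneuver has a reduced Jacobian $P$ with
$$\|PB\|<\exp(-c_0/4).$$
Trajectories and Jacobians depend continuously on the initial state and on the input in $L^1$. Lemma 2 and a finite covering therefore give, for every $k$, a burst with $\|PB_k\|<\exp(-c_0/4)$. These *holding bursts* have a common $C^1$ bound.

The second derivatives of the corresponding flows are uniformly bounded near the reference. Let $d_k=\operatorname{dist}(\bar x(k),\bar x^*(k))$. For small errors, a period with a holding burst gives
$$d_k\le\exp(-c_0/8)\,d_{k-1}+\text{const}\cdot|\sigma-\sigma^*|(k-1).$$
Put $\hat e=\operatorname{dist}(\bar x,\bar x^*)+\Lambda|\sigma-\sigma^*|$, with $\Lambda$ large. By (16), there are $r>0$ and $\kappa<1$ such that every holding period satisfies
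$$\hat e(k-1)\le r\ \Longrightarrow\ \hat e(k)\le\kappa\,\hat e(k-1).\tag{17}$$

By (6), there is also a compact set $\mathcal K=\{\mathcal E\le\mathcal E_0\}$ that every solution enters and remains in, as long as only $u^d$ and holding bursts are used. The entry time is bounded in terms of the initial energy.

*Capturing bursts.* Apply Lemma 6, with accuracy $r/2$, to every $(x_0,x_1)$ in the closure above and every $x_0'\in\mathcal K$. By Lemma 2, each nearby pair of endpoints has one burst that works for all states near $x_0'$ and all small spin errors.

A finite covering gives an integer $\nu$ and a number $\sigma_0>0$ with the following property. For each window there are at most $\nu$ *capturing bursts* such that, whenever
$$x(k-\delta)\in\mathcal K,\qquad|\sigma-\sigma^*|(k-\delta)\le\sigma_0,\tag{18}$$
at least one of them gives $\hat e(k)<r$. These bursts also have a $C^1$ bound independent of $k$. Let $L\ge1$ bound the factor by which an error $\hat e\le r$ can grow within one period, under a burst of either kind.

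*The schedule.* We use capturing bursts in the windows $k=jk_0$, $j=1,2,\dots$, and holding bursts in all the others. Choose $k_0$ so that $L\kappa^{k_0-1}\le\frac12$. By (17),
$$\hat e(jk_0)<r\ \Longrightarrow\ \hat e((j+1)k_0)\le\tfrac12\,\hat e(jk_0),\tag{19}$$
whichever capturing bursts are chosen. The errors $e$ and $\hat e$ are equivalent near the bounded reference, so (ii) follows.

All the inputs under consideration have a common bound. By (6), every solution therefore eventually has energy below a constant independent of $k_0$. Increase $k_0$ so that $k_0-1$ holding periods bring this energy level into $\mathcal K$. Together with (16), this shows that every solution satisfies (18) at $k=jk_0$ for all large $j$. The threshold on $j$ depends only on the initial state, and not on the choice of capturing bursts.

*Choice of the capturing bursts.* Fix a probability measure $\mathbb P$ on the initial states, equivalent to Lebesgue measure. There are numbers $\eta_j\to0$, independent of the choices, such that (18) fails at $k=jk_0$ with probability at most $\eta_j$.

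Let $p_j=\mathbb P\{\hat e(jk_0)\ge r\}$, and suppose the input is fixed up to time $jk_0-\delta$. The initial states with $\hat e((j-1)k_0)\ge r$ that satisfy (18) have measure at least $p_{j-1}-\eta_j$. One of the capturing bursts succeeds on at least a fraction $1/\nu$ of them, and we choose it. This choice uses only the model and $\mathbb P$.

By (19), no state captured earlier is lost. Therefore
$$p_j\le(1-1/\nu)\,p_{j-1}+\eta_j/\nu,$$
and $p_j\to0$. Almost every solution thus has $\hat e(jk_0)<r$ for some $j$, and its error then decays exponentially.

Finally, $S=RR^{*T}$ satisfies $\|\dot S\|=|\omega-\omega^*|$, which decays exponentially. So $S$ converges. Its limit fixes $e_3$, since $|S^Te_3-e_3|=|R^Te_3-R^{*T}e_3|\to0$. This proves (iii). ∎

### B. Exact Tracking of the Elevation

The residual error $\varepsilon$ can be removed if the input is allowed to be unbounded in time.

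**Corollary.** *Under the hypotheses of Theorem 1, there is a locally bounded open-loop input such that $e_3\cdot(q(t)-q^d(t))\to0$ for almost every initial state.*

*Proof.* Let $u_j$ be given by Theorem 1 with $\varepsilon=2^{-j}$. All the corresponding references coincide with the desired motion at integer times. By (ii), there is $r_j>0$ such that under $u_j$ an error below $r_j$ stays below $2^{-j}$.

Use $u_j$ on $[t_j,t_{j+1}]$, with $t_1=0$ and integers $t_j$ chosen inductively. Flows are diffeomorphisms, so (iii) holds from any starting time. We may therefore choose $t_{j+1}>t_j$ so large that $\mathbb P\{e(t_{j+1})\ge r_{j+1}\}<2^{-j}$.

By the Borel–Cantelli lemma, almost every solution has $e<2^{-j}$ on $[t_j,t_{j+1}]$ for all large $j$. The claim follows from (i) and the identity $e_3\cdot q=R^Te_3\cdot R^Tq$. ∎

### C. Discussion on the Assumptions

*Proof of Theorem 2.* (a) Let $h=0$. Then (2) involves neither $q$ nor $R$. Two solutions with the same $\omega(0)$ have attitudes $R(t)$ and $SR(t)$, with $S$ constant. If both errors tend to zero, then
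$$|S^Te_3-e_3|=|(SR)^Te_3-R^Te_3|\to0,$$
so $S$ fixes $e_3$. For each $\omega(0)$, the convergent initial attitudes thus lie on a single circle in $SO(3)$. Fubini's theorem gives the claim.

Now let $c_1=c_2=0$, and fix $\sigma(0)$. The flow on $\bar{\mathcal X}$ preserves the measure of Sec. III-A. Suppose a set of positive measure converged to the reference. By Egorov's theorem, a subset of positive measure would converge uniformly along integer times. Its images would then have measure tending to zero, which is a contradiction. Fubini's theorem again gives the claim.

(b) Suppose all solutions converge. By (ii) and compactness, the convergence is uniform over the initial rest states. For these states, consider the map that sends the initial value of $(R^Tq,R^Te_3)\in S^2\times S^2$ to its value at time $t$. It is homotopic to the identity, so it is onto. This contradicts uniform convergence. ∎

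Part (a) shows that in the nominal setting of [1], which has neither offset nor drag, some sensing is indeed needed to synchronize the full state.

## VI. Hovering on a Cable With Constant Inputs

*Proof of Theorem 3.* Define $f>0$ and $b$ by $fb=f_Lq+mge_3$. Choose any $R$ with $Re_3=b$, and set $RT=mgh\,\Pi_be_3$ and $\tau_3=0$. By (1) and (4), this is an equilibrium with tension $f_L$. As $f_L\to\infty$, we have $f\to\infty$, $y=O(1/f)$ and $\gamma_3\to q\cdot e_3>0$, while $T$ stays bounded.

By (5), the linearization is block triangular, with the eigenvalue $-c_3/J_3$ for the spin. It remains to study the block on $\bar{\mathcal X}$. Use the coordinates $(\zeta,z,\delta v,\delta w)$, where $\zeta=\sqrt f\,\delta y$ and $z=-\delta\gamma_\perp/\gamma_3$.

The input fields depend only on $y$. Apart from $f\alpha$, the coefficients of $\delta y$ in the linearization of (11) are bounded, so they become $o(1)$ after scaling. The matrix therefore has the form
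$$\sqrt f\,A_0+A_1+o(1).$$
Here $A_0$ is given by $\dot\zeta=\delta v$ and $(\delta\dot v,\delta\dot w)^T=\alpha\zeta$. The matrix $A_1$ contains $\dot z=\delta w$ and the drag and gravity terms. Both are real $4\times4$ matrices acting on $\mathbb C^4$, and as such $\operatorname{tr}A_1=-c_1/m-c_2/J$.

Put $s=-h(l+h)>0$. The geometric mean of the two bounds in (3) is $J/m$. Hence $J-ms>0$ and $\alpha_1<0$. So $A_0$ is diagonalizable, with eigenvalues $0,0,\pm i\sqrt{-\alpha_1}$.

By first-order perturbation theory for semisimple eigenvalues [17], the eigenvalues of the full matrix are $\sqrt f\mu+\mu'+o(1)$. Here $\mu$ is an eigenvalue of $A_0$, and $\mu'$ is an eigenvalue of the compression of $A_1$ by the corresponding spectral projection.

For $\mu=0$, the compression is obtained by eliminating $fy$ between the two equations (10) and setting $\delta v=0$:
$$(J-ms)\,\ddot z+(c_2-c_1s)\,\dot z+mg|h|\,(q\cdot e_3)\,z=0.$$
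All three coefficients are positive by (3), so this equation is exponentially stable.

The other two values of $\mu'$ are complex conjugates. Their sum is the remaining part of the trace:
$$-\frac{c_1}m-\frac{c_2}J+\frac{c_2-c_1s}{J-ms}=\frac{c_2m^2s-c_1J^2}{mJ\,(J-ms)}<0.$$
All eigenvalues therefore have negative real part for large $f$, and (ii) follows. The tension stays positive near the equilibrium, so the cable remains taut. ∎

Condition (3) holds for every sufficiently small negative offset, whatever the positive drag coefficients. It places the attachment point slightly ahead of the center of mass in the direction of thrust. For example, take the values $m=1$ kg, $J=0.25$ kg m² and $l=2$ m of [1], with $c_1/m=c_2/J$. Every such offset up to 13 cm is then admissible.

## VII. Conclusions

An axisymmetric aerial robot on a bar, with unconstrained inputs, positive linear drag and an axial offset $0<|h|<l$, can be made to follow any bounded feasible motion without sensors. The tracking holds from almost every initial state, up to azimuth and outside arbitrarily short bursts. Without the offset or without the drag this is impossible.

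Theorem 1 is an existence result. It requires an exact model and reversible thrust, and it gives no estimate of the burst amplitudes or of the time to capture. During a burst only the link direction is kept close to its desired value. Theorem 3 needs no bursts and only positive thrust, but it is local. Natural next questions are the size of the region of attraction with a cable and limited thrust, and the case of vehicles without axial symmetry.

## References

[1] M. Tognon and A. Franchi, "Dynamics, control, and estimation for aerial robots tethered by cables or bars," *IEEE Trans. Robotics*, vol. 33, 2017. arXiv:1603.07567.

[2] M. M. Nicotra, R. Naldi, and E. Garone, "Nonlinear control of a tethered UAV: The taut cable case," *Automatica*, vol. 78, 2017. arXiv:1610.00348.

[3] T. Lee, "Geometric controls for a tethered quadrotor UAV," arXiv:1509.02570, 2015.

[4] S. Lupashin and R. D'Andrea, "Stabilization of a flying vehicle on a taut tether using inertial sensing," in *Proc. IEEE/RSJ IROS*, 2013.

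[5] D. van Loon, A. Bredenbeck, L. Puck, M. Azkarate, and S. Hamaza, "Tether-inertial localization for planetary drones," arXiv:2608.09515, 2026.

[6] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Automatic Control*, vol. 25, 1980.

[7] F. Bullo, "Averaging and vibrational control of mechanical systems," *SIAM J. Control Optim.*, vol. 41, 2002.

[8] M. A. Erdmann and M. T. Mason, "An exploration of sensorless manipulation," *IEEE J. Robotics and Automation*, vol. 4, 1988.

[9] D. C. Rye, "Longitudinal stability of a hovering, tethered rotorcraft," *J. Guidance, Control, and Dynamics*, vol. 8, 1985.

[10] M. Piccoli and M. Yim, "Passive stability of a single actuator micro aerial vehicle," in *Proc. IEEE ICRA*, 2014.

[11] V. Jurdjevic, *Geometric Control Theory*. Cambridge University Press, 1997.

[12] K. Beauchard and E. Pozzoli, "Small-time controllability of affine systems and quadratic Lie brackets," arXiv:2611.02293, 2026.

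[13] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[14] A. D. Lewis and R. M. Murray, "Configuration controllability of simple mechanical control systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[15] J. Newman, "Necessary and sufficient conditions for stable synchronization in random dynamical systems," *Ergodic Theory Dynam. Systems*, vol. 38, 2018.

[16] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[17] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966, Ch. II.
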